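# An elementary proof for linear-shaped partition problems with totally unimodular constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a self-contained proof, free of linear programming and polyhedral theory, of the theorem of Hwang, Onn and Rothblum that shaped partition problems with linear objectives are solvable in polynomial time when the shapes are given by an integer system $U\lambda\le u$ whose associated matrix $n(U)$ is totally unimodular.

## 1. Linear-shaped partition problems

In a shaped partition problem, $n$ vectors are to be divided into $p$ parts whose sizes obey given restrictions, and the value of a division depends on the vector sums of its parts. For convex objectives the problem is NP-hard in general, and is polynomial-time solvable when the dimension and the number of parts are both fixed [6]. For linear objectives, Hwang, Onn and Rothblum [7] allowed both to vary, under a total unimodularity assumption on the restrictions. This note gives an elementary proof of their theorem. We begin with the notation, which is that of [7].

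Write $[n]:=\{1,\dots,n\}$. A *$p$-partition* $\pi=(\pi_1,\dots,\pi_p)$ places each element of $[n]$ in exactly one of $p$ parts, some of which may stay empty. Its *shape* $|\pi|:=(|\pi_1|,\dots,|\pi_p|)$ lies in the set $\mathbb N^p_n$ of nonnegative integer $p$-vectors with sum $n$. Given $\Lambda\subseteq\mathbb N^p_n$, call $\pi$ *admissible* if $|\pi|\in\Lambda$. Superscripts denote columns of matrices, and $A^\pi$ is the matrix whose $k$th column is $\sum_{i\in\pi_k}A^i$.

**Linear-shaped partition problem.** The input consists of positive integers $d,p,n$, matrices $A\in\mathbb Q^{d\times n}$ and $C\in\mathbb Q^{d\times p}$, and a shape set $\Lambda\subseteq\mathbb N^p_n$. Output an admissible partition maximizing $\langle C,A^\pi\rangle$, or report that $\Lambda$ is empty.

As in [7], we put $W:=A^{\mathrm T}C$, so that the value of a partition is

$$\langle C,A^\pi\rangle=\sum_{k=1}^p\sum_{i\in\pi_k}W_{i,k}. \tag{1}$$

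For an $m\times p$ matrix $U$, let $n(U)$ be the matrix with $n+m$ rows and with one column for each pair $(i,k)\in[n]\times[p]$, namely the $i$th unit vector of $\mathbb Q^n$ stacked on $U^k$. The theorem of [7], which is Theorem 1 below, gives polynomial-time solvability for $\Lambda=\mathbb N^p_n\cap\{\lambda:U\lambda\le u\}$ when $U,u$ are integer and $n(U)$ is *totally unimodular*, that is, has all its minors in $\{-1,0,1\}$.

The proof in [7] describes the convex hull of the admissible partitions by inequalities and optimizes over it. It rests on the Hoffman–Kruskal integrality theorem [4] and on a polynomial-time algorithm for finding an optimal vertex of a linear program (see [10]). If these two results are granted, that proof takes little space, because they carry its difficulty. The proof below uses neither, and quotes no other theorem in their place.

The reason this is possible is that the hypothesis is very restrictive. Call a family of sets *laminar* if any two members are disjoint or nested, and write $\lambda(S):=\sum_{k\in S}\lambda_k$. For $n\ge2$, two minors of $n(U)$, of orders 2 and 4, show that $U\lambda\le u$ merely bounds the sums $\lambda(S)$ over a laminar family. Partitions obeying such bounds can be encoded as permutations, and an optimal permutation is found by a short induction. Some step of the last kind is unavoidable, since the case $d=p=n$, $A=U=I$, $u=\mathbf 1$ of the theorem is the classical assignment problem. The same argument gives the following statement, which contains Corollary 1 of [7].

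**Corollary 1.** *With $d,p,n$ part of the input, the linear-shaped partition problem is polynomial-time solvable in each of the following cases:*

1. *$\Lambda$ is defined by integer lower and upper bounds on $\lambda(S)$ for the members $S$ of a given laminar family of subsets of $[p]$, for instance by bounds on the individual $\lambda_k$.*
2. *$\Lambda$ is given as a list of shapes.*

Several ingredients come from earlier work. Bounds on individual parts are treated as a transportation problem in [9], and laminar bounds on bipartite assignments are treated through network matrices and circulations in [8]. Budish et al. [2] show that laminar structure is also necessary for the integrality of a class of assignment constraints; Lemma 1 is in the same spirit. The construction in Lemma 2 is that of Emek et al. [3, Definition 2] for hierarchical $b$-matching, adapted to weights and lower bounds. Proposition 1 is classical: the reduction to successive path problems is due to Hoffman and Markowitz [5], and the recursion is Bellman's [1]. What we add is the observation that the hypothesis of [7] forces laminarity, and the resulting elementary proof. Our algorithm is strongly polynomial, but such a bound also follows from [7] together with Tardos' theorem [11].

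## 2. Optimization over permutations

The *weight* of a permutation $\sigma$ of $[N]$ under an $N\times N$ matrix $B$ is $\sum_vB_{v,\sigma(v)}$. We first show how to maximize it.

**Proposition 1.** *For any rational $N\times N$ matrix $B$, a heaviest permutation can be found in polynomial time, using $O(N^4)$ arithmetic operations and comparisons.*

**Proof.** The case $N=1$ is trivial. For $N\ge2$, find recursively a heaviest permutation for the leading $(N-1)\times(N-1)$ block, and reorder the first $N-1$ columns so that it is the identity. Then subtract from each row its diagonal entry, which shifts the weights of all permutations equally. View the new entries $B'_{x,v}$ as arc weights in the complete digraph on $[N]$, with loops of weight zero.

Every cycle avoiding $N$ has weight at most zero, for otherwise it would improve on the identity in the leading block. The weight of a permutation is the sum of the weights of its cycles. Hence a heaviest cycle through $N$ (possibly the loop), with all other points fixed, is a heaviest permutation.

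To find this cycle, compute for $v\in[N]$ and $1\le t<N$

$$f_1(v):=B'_{N,v},\qquad f_{t+1}(v):=\max_{x<N}\,\bigl(f_t(x)+B'_{x,v}\bigr).$$

Thus $f_t(v)$ is the largest weight of a walk with $t$ arcs from $N$ to $v$ whose inner vertices differ from $N$. Take the smallest $t\in[N]$ maximizing $f_t(N)$, and trace back a walk attaining this value. If it repeated an inner vertex, we could cut out a cycle avoiding $N$ and get a shorter walk that is at least as heavy. So the walk is a cycle. It is a heaviest one through $N$, since no cycle has more than $N$ arcs.

Each of the $N$ levels of the recursion takes $O(N^3)$ operations. Each starts from the original entries of $B$, so every number computed is a signed sum of at most $2N$ of them. □

Next we turn to the constraints. A *laminar description* of $\Lambda$ consists of a laminar family $\mathcal F$ of nonempty subsets of $[p]$, containing $[p]$ and all singletons, and integers $0\le l_S\le h_S\le n$, such that

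$$\Lambda=\{\lambda\in\mathbb N^p_n:\ l_S\le\lambda(S)\le h_S\ \text{ for all }S\in\mathcal F\}.$$

**Lemma 1.** *Let $n\ge2$ and $\Lambda=\mathbb N^p_n\cap\{\lambda:U\lambda\le u\}$, with $U,u$ integer and $n(U)$ totally unimodular. In polynomial time one can either find a laminar description of $\Lambda$ or conclude that $\Lambda$ is empty.*

**Proof.** For $r\in[m]$ let $S_r:=\{k:U_{r,k}\ne U_{r,p}\}$. The minor of $n(U)$ on rows $1,n+r$ and columns $(1,j),(1,k)$ is $\pm(U_{r,k}-U_{r,j})$, so any two entries in row $r$ of $U$ differ by at most 1. Hence there is a sign $\varepsilon_r=\pm1$ with $U_{r,k}=U_{r,p}+\varepsilon_r$ for all $k\in S_r$. For $\lambda\in\mathbb N^p_n$, the $r$th inequality therefore reads

$$\varepsilon_r\,\lambda(S_r)\le u_r-nU_{r,p}. \tag{2}$$

We claim that the sets $S_r$ form a laminar family. Otherwise there are $r,s$ and elements $a\in S_r\cap S_s$, $b\in S_r\setminus S_s$, $c\in S_s\setminus S_r$. Take the submatrix of $n(U)$ on rows $1,2,n+r,n+s$ and columns $(1,a),(1,p),(2,b),(2,c)$. Its first two rows add up to the all-ones row. Subtracting $U_{r,p}$ times their sum from the third row, and $U_{s,p}$ times their sum from the fourth, shows that its determinant is

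$$\det\begin{bmatrix}1&1&0&0\\0&0&1&1\\ \varepsilon_r&0&\varepsilon_r&0\\ \varepsilon_s&0&0&\varepsilon_s\end{bmatrix}=2\varepsilon_r\varepsilon_s,$$

a contradiction.

If $S_r$ is empty, then (2) holds for all shapes or for none; in the latter case $\Lambda$ is empty. If $S_r$ is nonempty, then (2) is an integer upper or lower bound on $\lambda(S_r)$. Let $\mathcal F$ consist of the nonempty $S_r$, the singletons and $[p]$. Let $l_S,h_S$ be the tightest bounds on $\lambda(S)$ among (2) and $0\le\lambda(S)\le n$. If some $l_S>h_S$, then $\Lambda$ is empty. Otherwise we have a laminar description. □

**Example 1.** In [7, Example 1], $n=p=4$ and $U$ has the rows $(1,0,1,0)$ and $(1,1,0,0)$ among others. These give the sets $\{1,3\}$ and $\{1,2\}$, which are neither disjoint nor nested. This explains why $n(U)$ is not totally unimodular there, although $U$ is.

Now fix a laminar description. The *parent* of a member $S\ne[p]$ of $\mathcal F$ is the smallest member properly containing it. This makes $\mathcal F$ a rooted tree whose leaves are the singletons. Every other member is the disjoint union of its children, of which there are at least two, so $|\mathcal F|\le 2p-1$.

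For each $S\in\mathcal F$ create a set $V_S$ of $h_S$ new points, called *seats*, and declare $l_S$ of them *reserved*. Let $V$ consist of $[n]$ and all the seats, so that $|V|\le 2np$. Call a permutation $\sigma$ of $V$ *legal* if it obeys these rules:

- each $i\in[n]$ is sent to a seat in some $V_{\{k\}}$;
- each seat in $V_S$ that is not fixed is sent into $V_T$, where $T$ is the parent of $S$, or into $[n]$ if $S=[p]$;
- no reserved seat is fixed.

A legal permutation *induces* the partition given by $\pi_k:=\{i\in[n]:\sigma(i)\in V_{\{k\}}\}$. Informally, each element climbs the tree from the leaf of its part, using one seat at each node on the way.

**Lemma 2.** *A partition is admissible if and only if it is induced by a legal permutation.*

**Proof.** Let a legal $\sigma$ induce $\pi$, put $\lambda:=|\pi|$, and call a seat *occupied* if $\sigma$ does not fix it. The occupied seats of $V_{\{k\}}$ are exactly the images of the elements of $\pi_k$. For a nonsingleton $T$, the occupied seats of $V_T$ are exactly the images of the occupied seats of its children. By induction from the leaves, each $V_S$ has $\lambda(S)$ occupied seats. These include the reserved ones, so $l_S\le\lambda(S)\le h_S$.

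Conversely, let $\pi$ be admissible and $\lambda:=|\pi|$. In each $V_S$ choose $\lambda(S)$ seats, including all reserved ones, and fix the rest. Map $\pi_k$ bijectively onto the chosen seats of $V_{\{k\}}$. For each nonsingleton $T$, map the chosen seats of its children bijectively onto those of $V_T$; both sets have $\lambda(T)$ members. Finally, map the $n$ chosen seats of $V_{[p]}$ bijectively onto $[n]$. The result is a legal permutation inducing $\pi$. □

Combining the two lemmas with Proposition 1 gives the theorem of [7].

**Theorem 1.** *Let $d,p,n$, $A\in\mathbb Q^{d\times n}$, $C\in\mathbb Q^{d\times p}$ and an integer system $U\lambda\le u$ with $n(U)$ totally unimodular be given. Then the linear-shaped partition problem with $\Lambda=\mathbb N^p_n\cap\{\lambda:U\lambda\le u\}$ can be solved in polynomial time.*

**Proof.** If $n=1$, examine all $p$ partitions. Otherwise apply Lemma 1, and either stop with $\Lambda$ empty or obtain a laminar description.

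Construct $V$ and put $K:=\sum_{i,k}|W_{i,k}|$. Each of the three rules restricts the individual pairs $(v,\sigma(v))$. Define a $V\times V$ matrix $B$ by

$$B_{v,v'}:=\begin{cases}W_{v,k}&\text{if }v\in[n]\text{ and }v'\in V_{\{k\}},\\ 0&\text{if $v$ is a seat and the rules allow }\sigma(v)=v',\\ -2K-1&\text{otherwise.}\end{cases}$$

By (1), the weight of a legal permutation is the value of the partition it induces, and so is at least $-K$. Any other permutation has weight at most $K-(2K+1)<-K$. Find a heaviest permutation $\sigma$ by Proposition 1, with $N=|V|\le2np$. If $\sigma$ is not legal, then no permutation is, and $\Lambda$ is empty by Lemma 2. If $\sigma$ is legal, then by the same lemma it induces an optimal admissible partition. □

The algorithm performs $O(dnp+mp^2+n^4p^4)$ arithmetic operations and comparisons, where the three terms cover forming $W$, collecting the bounds, and the remaining steps. All numbers have polynomial size. It remains to prove the corollary from Section 1.

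**Proof of Corollary 1.** In case 1, add $[p]$ and the singletons to the family and combine the given bounds with $0\le\lambda(S)\le n$, as at the end of the proof of Lemma 1. This shows that $\Lambda$ is empty or gives a laminar description. The remainder of the proof of Theorem 1 needs only such a description, and is valid for all $n\ge1$. In case 2, following [7], solve case 1 once for each listed shape, with equal lower and upper bounds on each part, and keep the best partition. □
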